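# Stretto: Each Slow Worker Costs One Latent Dimension in Barrier-Free Learning of Big Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a latent space model, with both data and parameters partitioned over $w$ workers, can be learned without ever waiting for the $t<w/2$ slowest workers. For data of rank $r$, a deterministic algorithm exists if and only if the fitted model has at least $r+t$ latent dimensions. The threshold is the same for matrix factorization and for topic models. Our algorithm, *Stretto*, attains it with geometric convergence to the noise level. With one dimension fewer, every algorithm can be forced to make an error as large as an entire latent factor, however small the noise and however long it runs. We also quantify what randomness changes. With a shared seed and width $k<r+t$, the best failure probability scales as the $(k-r+1)$-th power of the noise. With independent random initializations, about $k\sqrt{w\log w}$ slow workers can defeat any sign-symmetric method, such as stochastic gradient descent, on every dataset.

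## 1 Introduction

When neither a dataset nor its model fits on one machine, both must be divided. For latent space models $Y\approx\pi\beta$, the usual division gives each worker a block of rows of $\pi$ and a block of columns of $\beta$ [15]. The workers meet at a barrier after every sub-epoch, so the slowest machine sets the pace. The Fugue algorithm of Kumar, Beutel, Ho and Xing [18] lets fast workers make extra updates while they wait, but it keeps the barrier. Its authors suggest that looser synchronization might be possible without losing their guarantees. We ask whether the barrier can be removed altogether, so that no particular machine is ever waited for.

The difficulty is that a factorization is defined only up to a rotation, and a topic model only up to a relabeling. One worker's block of $\pi$ will be multiplied by another's block of $\beta$, so both must use the same latent coordinates.

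Consider rank one, where each worker knows a noisy direction $\pm v$ and must pick a sign. Any fixed rule, such as making the first entry positive, has a boundary near which noise splits the workers. Copying a leader's sign means waiting for the leader. With two latent dimensions, however, two leaders can each set the sign of one dimension. The others need only agree approximately on how to weight the two, and either leader may be slow.

In this paper, we show that this example reflects an exact law. Giving each of $t+1$ leaders its own copy of the model would take $r(t+1)$ dimensions. We prove that **$r+t$ dimensions are sufficient, and that $r+t-1$ are not**. The lower bound allows unlimited computation, message sizes and rounds. It holds for topic models with anchor words and pure documents.

Randomization gives two further regimes. Below, $k$ is the number of latent dimensions, $\sigma$ is the noise level, and tildes hide logarithms.

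| Randomness | Guarantee | Result for matrix factorization |
|---|---|---|
| None | All delay patterns | Possible exactly when $k\ge r+t$ |
| Independent seeds | All delay patterns, with high probability | $k-r+1=\tilde\Omega(t/\sqrt w)$ is necessary; $k=O(r)+\tilde O(t^2/w)$ suffices |
| Shared seed | Each fixed delay pattern | Failure probability $\Theta(\sigma^{k-r+1})$ for $r\le k<r+t$, decaying geometrically with rounds |

## 2 Related Work

Partitioned matrix factorization is due to Gemulla *et al.* [15], and Fugue [18] extends it to constrained models and unequal workloads. Stale synchronous execution [17] bounds how far a worker may lag, and NOMAD [27] passes parameters asynchronously. All of these need every worker to keep making progress. Optimal time complexities are known for asynchronous stochastic gradient descent (SGD) [21, 25], and Attiya and Schiller [3] give crash-tolerant SGD without a master. For non-convex losses these guarantees concern stationary points. We ask for a model that fits the data, and this can be impossible with one slow worker.

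Methods that align independently trained factors [6] or neurons [26] rely on a coordinator or a designated reference. Dym *et al.* [12] show that continuous canonical forms often do not exist. Our lower bound does not assume that the algorithm is continuous.

The closest techniques come from distributed computing. Deterministic consensus is impossible with one slow process [13]. The topological theory of Borowsky–Gafni, Herlihy–Shavit and Saks–Zaharoglou relates $t$-resilient algorithms to continuous maps on $t$-dimensional complexes; see [16]. Recently, Albert and Rajsbaum [1] and Rybicki and Verbitsky [23] characterized approximate agreement on a complex by its connectivity. Those tasks have a validity condition that ties the agreed point to the inputs. A learner may choose any latent coordinates, so a failure of connectivity alone gives no lower bound. Our obstruction comes from the way the set of solutions twists as the data vary. Its simplest case resembles the covering tasks of [14]. To our knowledge, no earlier work relates model width to the number of slow workers that can be tolerated.

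We borrow several tools. Stretto starts with Chaudhuri's set agreement rule [8] and uses iterated averaging [11]. It extends a map one simplex at a time, as in [16], using a standard Lipschitz extension principle [19]. Arranging executions in a geometric family is in the spirit of [9]. For consensus, failure probabilities under fixed schedules were bounded in [2], and the power of hiding about $\sqrt w$ coins was identified in [5]. Theorems 3 and 4 treat obstructions of arbitrary dimension, the latter using Talagrand's induction method [24].

## 3 Stretto — Barrier-Free Learning for Partitioned Latent Space Models

We partition as in [15, 18]. The data matrix has $w\times w$ blocks $Y_{ij}\in\mathbb R^{n\times m}$. Worker $i$ stores block row $i$. It must output $\pi_i\in\mathbb R^{n\times k}$ and $\beta_i\in\mathbb R^{k\times m}$, where $k$ is the *width*. With $\|\cdot\|$ the spectral norm, the error of the assembled model is
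$$\mathrm{err}=\max_{i,j}\|\pi_i\beta_j-Y_{ij}\|. \tag{1}$$

**Definition 1: Model classes.** A class is a compact set of pairs $(\pi^*,\beta^*)$ whose blocks $\pi^*_i\in\mathbb R^{n\times r}$ and $\beta^*_j\in\mathbb R^{r\times m}$ all have rank $r$. We consider two kinds, each with a symmetry group $\mathcal G$.

- In a **matrix factorization (MF)** class, $\beta^*_1$ has orthonormal rows, which is only a normalization. Here $\mathcal G=O(r)$.
- In a **topic modeling (TM)** class, the rows of $\pi^*$ and $\beta^*$ are probability vectors, and $\mathcal G$ is the group of permutation matrices. We assume that, within the class, block row $i$ of $\pi^*\beta^*$ determines $(\pi^*_i,\beta^*)$ up to $\mathcal G$.

The TM assumption holds if each $\pi_i^*$ contains a pure document for every topic, since the topics are then the vertices of the convex hull of the documents.

Data are *$\sigma$-admissible* if some member of the class satisfies $\|Y_{ij}-\pi^*_i\beta^*_j\|\le\sigma$ for all $i,j$. We write $\gamma>0$ for a lower bound, over the class, on the $r$-th singular values of the blocks $\pi_i^*\beta_j^*$.

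**Definition 2: $t$-agnostic algorithms.** Let $1\le t<w/2$. An algorithm runs for $R$ rounds. In each round every worker sends messages to all workers, and worker $i$ receives those from a set $H_i\ni i$ with $|H_i|\ge w-t$. These sets may vary arbitrarily across workers and rounds, and together they form the *schedule*. Computation and messages are unrestricted. A randomized algorithm also gives each worker a seed with finitely many possible values.

This is a heard-of model [7]. It describes a cluster with no master, in which a worker proceeds once all but $t$ machines have reported.

### 3.1 Averaging and Alignment Algorithm

**High-level overview.** Each worker first fits a rank-$r$ model in its own coordinates. Workers $1,\dots,t+1$ act as leaders. All workers agree approximately on a weighting of the leaders, and a Lipschitz map turns this weighting into common coordinates in $\mathbb R^k$.

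**Local fits.** Worker $i$ picks any class member whose $i$-th block row is within $\sigma$ of its data, block by block. It keeps that member's blocks $\hat\pi_i$ and $\hat\beta_i$. It also keeps the member's first column block, as a *reference* $b_i\in\mathbb R^{r\times m}$. For some unknown $G_i\in\mathcal G$,
$$\|\hat\pi_iG_i-\pi^*_i\|,\quad \|G_i^\top\hat\beta_i-\beta^*_i\|,\quad \|G_i^\top b_i-\beta^*_1\|\ \le\ \delta. \tag{2}$$
Appendix A shows that $\delta\to0$ as $\sigma\to0$, and that $\delta=O(\sigma)$ for MF. Any other estimator satisfying (2) may be substituted.

**Frames.** For MF, let $\mathcal V=\{A\in\mathbb R^{r\times k}:AA^\top=I\}$. For TM, let $\mathcal V$ consist of the nonnegative matrices in this set. Their rows have disjoint supports, so they duplicate topics without mixing them. In both cases $\mathcal G\mathcal V=\mathcal V$.

There is a Lipschitz retraction $\Pi$ from a closed neighborhood of $\mathcal V$ onto $\mathcal V$. For MF it is $(AA^\top)^{-1/2}A$. For TM, replace each entry $A_{al}$ by $(A_{al}-\max\{0,\max_{a'\ne a}A_{a'l}\})_+$ and normalize the rows.

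**Interpolating between leaders.** Appendix A constructs a Lipschitz map $F$ from probability vectors $\lambda\in\mathbb R^{t+1}$ to $\mathbb R^{k\times m}$. Each value $F(\lambda)$ is within $O(\delta)$ of some $A^\top\beta_1^*$ with $A\in\mathcal V$. It depends only on $\lambda$ and on those references $b_c$ with $\lambda_c>0$, so a worker never needs a leader it has not heard about. At width $r(t+1)$, one can simply stack the matrices $\lambda_cb_c/\|\lambda\|_2$. Reaching width $r+t$ uses the topology of $\mathcal V$.

```
Worker i:
    Fit locally to obtain π̂_i, β̂_i and the reference b_i
    Round 1: send b_i
             λ_i ← e_c, where c is the smallest index heard   // c ≤ t+1
    for rounds 2, ..., R do
        Send λ_i and the references b_c with λ_i(c) > 0
        λ_i ← mean of w−t of the weight vectors received
    end
    A_i ← Π( (F(λ_i) b_i⁺)ᵀ )                                 // ⁺ is the pseudoinverse
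    Output π_i = π̂_i A_i  and  β_i = A_iᵀ β̂_i
```
**Algorithm 1:** Stretto. Each message holds $O(trm)$ numbers.

## 4 Theoretical Analysis

We first show that Stretto works at width $r+t$, and then that no deterministic algorithm works below it. We then turn to shared and independent randomness. All proofs are in the Appendix. Throughout, $\zeta=t/(w-t)<1$.

### 4.1 Convergence of Stretto

**Theorem 1.** *Let $k\ge r+t$. Consider an MF or TM class on which $\|\pi_i^*\|$, $\|\beta_j^*\|$ and $\|(\beta_1^*)^+\|$ are at most $\kappa$. There are $C,\delta_0>0$, depending only on $r,k,t,\kappa$, with the following property. If the data are $\sigma$-admissible and (2) holds with $\delta\le\delta_0$, then under every schedule Stretto achieves*
$$\mathrm{err}\le\sigma+Ce,\qquad e:=\delta+\zeta^{R-1}.$$
*For TM the outputs are nonnegative. A local modification of them is, block by block, within $C\sqrt e$ of an exactly normalized $k$-topic model, and has error at most $\sigma+C\sqrt e$.*

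The schedule affects only a term that vanishes geometrically. It may depend on the data, and it may leave $t$ workers unheard for the entire run.

### 4.2 The cost of each slow worker

The hard instances are indexed by $X_s=\{\theta\in\mathbb R^{s+1}:\|\theta\|_\infty=1\}$, a sphere of dimension $s\ge1$. All blocks of the noiseless data equal one matrix $N(\theta)$.

The class $\mathcal H_s^{\rm MF}$ has $\pi_i^*=\beta_j^{*\top}=\mathrm{diag}(\theta/\|\theta\|_2,\,I_{r-1})$. Here $N(\theta)$ is a projection and $\gamma=1$.

For $r\ge2$, put $d=2s+2$ and $\phi=(\theta,-\theta)\in\mathbb R^d$. Let $u$ be the $d\times2$ matrix $\frac12[\mathbf 1+\phi,\ \mathbf 1-\phi]$. The class $\mathcal H_s^{\rm TM}$ has
$$\pi_i^*=\mathrm{diag}(u,I_{r-2}),\qquad \beta_j^*=\tfrac1w\,\mathrm{diag}\big(\tfrac2du^\top,I_{r-2}\big),\qquad N(\theta)=\tfrac1w\,\mathrm{diag}\Big(\tfrac{\mathbf 1\mathbf 1^\top+\phi\phi^\top}{d},I_{r-2}\Big).$$
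Here $\gamma=1/(w(s+1))$. Some coordinate of $\theta$ is $\pm1$, so every topic has a pure document and an anchor word. Moving from $\theta$ to $-\theta$ returns the data to where they started, but swaps two topics.

**Theorem 2.** *Let $k<r+t$ and $0<\sigma<\gamma$. On either class $\mathcal H_t$, every deterministic $t$-agnostic algorithm of width $k$ has $\mathrm{err}\ge\gamma-\sigma$ for some $\sigma$-admissible data and some schedule. This holds for every $R$, with no constraint on the signs or norms of the outputs.*

On $\mathcal H_t^{\rm MF}$, this error is essentially that of the all-zero model. Together, the two theorems give the threshold.

**Corollary.** *Deterministic $t$-agnostic algorithms of width $k$ can achieve worst-case error tending to zero with $\sigma$ on every MF class if and only if $k\ge r+t$. The same holds for TM classes when $r\ge2$.*

The obstacle comes from partitioning the model. If each worker stored a private copy of all of $\beta$, its local fit would already explain its own rows.

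### 4.3 Shared randomness

A shared seed lets the workers place the boundary of their tie-breaking rule at random. Let $p(\sigma,R)$ be the infimum, over $R$-round algorithms with a shared seed, of the worst-case probability that $\mathrm{err}\ge\gamma/2$. The worst case is over admissible data and schedules fixed before the seed is drawn.

**Theorem 3.** *Let $s=k-r+1$ with $1\le s\le t$. On $\mathcal H_s^{\rm MF}$, for all sufficiently small $\sigma>0$ and all $R\ge0$,*
$$c\,\Big(\sigma\big(\tfrac{t}{3sw}\big)^{R}\Big)^{s}\ \le\ p(\sigma,R)\ \le\ C\,\big(\sigma\zeta^{R}\big)^{s},$$
*where $c,C>0$ do not depend on $\sigma$ or $R$. The upper bound holds on every MF class. The lower bound also holds on $\mathcal H_s^{\rm TM}$.*

Each spare dimension raises the exponent by one, until $t$ spare dimensions make failure impossible.

### 4.4 Independent random initialization

Now let the seeds be independent across workers. We ask that, for most seeds, the algorithm succeed under every schedule.

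Call an algorithm *sign-symmetric* if each seed space has a measure-preserving involution $\omega_i\mapsto-\omega_i$, and negating all seeds negates all outputs. This covers methods that start from symmetric random blocks and use gradient steps, proximal steps, averaging and block passing on an objective invariant under $(\pi,\beta)\mapsto(-\pi,-\beta)$. Fugue's updates for dictionary learning, and SGD for matrix factorization, are of this form. Define
$$\nu(Y)=\max_{j}\ \max_{\|v\|_2=1}\ \min_i\|Y_{ij}v\|_2 .$$
For admissible data $\nu(Y)\ge\gamma-\sigma$. When all blocks are equal, $\nu(Y)$ is the error of the zero model.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every $t$-agnostic algorithm with independent seeds and every $0<\varepsilon<1$.*

*(a) Let $s=k-r+1\ge1$ and $0<\sigma<\gamma$, and suppose $t\ge C\sqrt{ws\,(s\ln(w\gamma/\sigma)+\ln(1/\varepsilon))}$. Then each class $\mathcal H_s$ has a $\sigma$-admissible dataset on which, with probability greater than $1-\varepsilon$, some schedule forces $\mathrm{err}\ge\gamma-\sigma$.*

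*(b) Suppose the algorithm is sign-symmetric and $t\ge C\sqrt{wk\,(k\ln w+\ln(1/\varepsilon))}$. Then on **every** dataset $Y$, with probability greater than $1-\varepsilon$, some schedule forces $\mathrm{err}\ge\nu(Y)$.*

Part (b) needs neither noise nor special data. The next result shows that the scale $\sqrt w$ is correct up to logarithms.

**Theorem 5.** *There is an absolute constant $C_0$ such that, on any MF class, width $k\ge C_0\,(r+t^2\ln w/w+\ln(1/\varepsilon))$ suffices with independent seeds. That is, for small enough $\delta$ and $R\ge1$, some algorithm achieves, with probability at least $1-\varepsilon$, $\mathrm{err}\le\sigma+O(\delta+\zeta^{R-1})$ under all schedules simultaneously.*

## 5 Discussion

The results identify three ways to keep a partitioned model consistent. A system can wait for a designated machine, fix coordinates from a shared seed and accept a small failure probability, or add one dimension per slow worker. Independent initialization can replace these only up to roughly $\sqrt w$ slow workers at fixed width.

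The threshold $r+t$ is exact, but several questions remain. The constant in Theorem 1 comes from compactness, and we do not give a polynomial-time evaluation of $F$ at width $r+t$. We have not optimized the statistical error of the local fits. In Theorem 3, the two geometric bases differ by a factor $O(s)$. With independent seeds, the required extra width lies between about $t/\sqrt w$ and $t^2/w$, and we have not closed that gap. Finally, our schedules are adversarial, and typical delays may be much less harmful.

## Appendix A: Proof of Theorem 1

**Accuracy of the local fits.** The fitted member and the true member have $i$-th block rows within $2\sigma$ of each other. Suppose $\delta$ did not tend to zero with $\sigma$. Compactness would then give two members with equal block rows whose factors are not related by $\mathcal G$. For TM this contradicts Definition 1.

For MF we argue directly. Multiply $\hat\pi_i\hat\beta_j=\pi_i^*\beta_j^*+O(\sigma)$ on the left by $\hat\pi_i^+$. This gives $\hat\beta_j=T\beta_j^*+O(\sigma)$ for all column blocks of the fitted member, with $T=\hat\pi_i^+\pi_i^*$. Orthonormality at $j=1$ gives $TT^\top=I+O(\sigma)$, so $T=G_i+O(\sigma)$ for some $G_i\in O(r)$. Multiplying the relation for $j=1$ on the right by $\beta_1^{*\top}$ gives $\hat\pi_iG_i=\pi_i^*+O(\sigma)$.

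**Lemma 1.** *If each worker replaces its vector by the mean of $w-t$ received vectors, the diameter of the workers' vectors shrinks by a factor $\zeta$, in any norm.*

*Proof.* Two subsets of $[w]$ of size $w-t$ each have at most $t$ elements outside the other. Cancel the common terms of the two means and pair up the rest. ∎

The space $\mathcal V$ is $(k-r-1)$-connected. For MF this is the classical connectivity of the Stiefel manifold. For TM, squaring the entries identifies $\mathcal V$ with the space of $r$-tuples of disjointly supported probability vectors on $[k]$. This is the complex $\mathrm{Hom}(K_r,K_k)$, which is homotopy equivalent to a wedge of $(k-r)$-spheres [4]. Since $k\ge r+t$, every continuous map from the boundary of a simplex of dimension at most $t$ into $\mathcal V$ extends over the simplex.

For a simplex $\Delta$ with barycenter $o$ and a vector-valued map $h$ on $\partial\Delta$, define $\mathrm{cone}(h)\big((1-a)o+ax\big)=a\,h(x)$ for $x\in\partial\Delta$ and $a\in[0,1]$. This extension has the same supremum norm as $h$. Its Lipschitz constant is $O(\mathrm{Lip}\,h+\sup\|h\|)$.

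**Lemma 2.** *For every $\Lambda$ there is $\Lambda'=\Lambda'(\Lambda,r,k,t)$ such that every $\Lambda$-Lipschitz map $f:\partial\Delta\to\mathcal V$, with $\Delta$ a standard simplex of dimension between $1$ and $t$, has a $\Lambda'$-Lipschitz extension $\Delta\to\mathcal V$.*

*Proof.* Choose $\eta$ so that $\Pi$ is defined within distance $3\eta$ of $\mathcal V$. By Arzelà–Ascoli, finitely many such maps $f_a$ are $\eta$-dense among them in the supremum norm. Extend each $f_a$ continuously into $\mathcal V$, and approximate the extension within $\eta$ by a polynomial map $g_a$.

Given $f$, take the first $f_a$ within $\eta$ of it. Then $g_a+\mathrm{cone}(f-g_a)$ extends $f$ and stays within $3\eta$ of $\mathcal V$. Its Lipschitz constant is uniformly bounded. Compose it with $\Pi$. ∎

**Construction of $F$.** Write $b^*=\beta_1^*$. Constants below depend only on $r,k,t,\kappa$. For small $\delta$, (2) gives $b_i^+=(b^*)^+G_i^\top+O(\delta)$. Hence, for $A'\in\mathcal V$ and bounded $x\ge0$,
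$$F=A'^\top b^*+O(\delta+x)\quad\Longrightarrow\quad (Fb_i^+)^\top=G_iA'+O(\delta+x). \tag{3}$$

For nonempty $J\subseteq[t+1]$, let $\Delta_J$ be the face of probability vectors supported on $J$. We define $F$ on $\Delta_J$ by induction on $|J|$, maintaining three properties:

- it depends only on $(b_c)_{c\in J}$;
- it is $O(1)$-Lipschitz;
- its values are within $O(\delta)$ of $\{A^\top b^*:A\in\mathcal V\}$.

At a vertex $c$, set $F=[I_r\ \,0]^\top b_c$. For larger $J$, the map is already defined and $O(1)$-Lipschitz on $\partial\Delta_J$. Let $c=\min J$, and on the boundary put $A=\Pi((Fb_c^+)^\top)$. By (3) with $x=0$, this is defined for small $\delta$, and $F-A^\top b_c=O(\delta)$. Extend $A$ over $\Delta_J$ by Lemma 2, and set
$$F=A^\top b_c+\mathrm{cone}\big((F-A^\top b_c)|_{\partial\Delta_J}\big).$$
This agrees with the boundary values. Since $A^\top b_c=(G_c^\top A)^\top b^*+O(\delta)$, all three properties persist. The induction has $t$ steps, so the constants remain bounded.

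**The error bound.** The support of an average is the union of the supports, so worker $i$ knows every reference needed to evaluate $F(\lambda_i)$. By (3) with $x=0$, the matrix $A_i$ is defined.

Choose $\bar A\in\mathcal V$ with $F(\lambda_1)=\bar A^\top b^*+O(\delta)$. Lemma 1 gives $\|\lambda_i-\lambda_1\|_1\le2\zeta^{R-1}$, so $F(\lambda_i)=\bar A^\top b^*+O(e)$ for all $i$. By (3), $A_i=G_i\bar A+O(e)$. Therefore
$$\pi_i=\pi_i^*\bar A+O(e),\qquad \beta_j=\bar A^\top\beta_j^*+O(e).$$
The bound follows from $\bar A\bar A^\top=I$.

**Simplex constraints.** Let $S_i$ be the entrywise square of $A_i$, which is row-stochastic. Put $\eta=\sqrt e$, and let $B_i$ be $S_i^\top+\eta\mathbf 1\mathbf 1^\top$ with its rows scaled to sum to one. Output $\hat\pi_iS_i$ and $B_i\hat\beta_i$.

Define $\bar S,\bar B$ from $\bar A$ in the same way. Then $S_i=G_i\bar S+O(e)$ and $B_i=\bar BG_i^\top+O(e/\eta)$. So the outputs are within $O(\sqrt e)$ of the blocks of $(\pi^*\bar S,\bar B\beta^*)$, an exactly normalized topic model.

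The rows of $\bar S$ have disjoint supports. Thus, for $a\ne a'$,
$$(\bar S\bar B)_{aa'}=\sum_l \frac{\bar S_{al}\,\eta}{\bar S_{al}+r\eta}\le k\eta .$$
As $\bar S\bar B$ is row-stochastic, it equals $I+O(\sqrt e)$. ∎

## Appendix B: Proof of Theorem 2

Write $X=X_s$. In both hard classes, $N$ is even and positive semidefinite of rank $r$, with nonzero eigenvalues at least $\gamma$. Also
$$\|N(\theta)-N(\theta')\|\le2(s+1)\gamma\,\|\theta-\theta'\|_\infty. \tag{4}$$
The range of $N(\theta)$ has a continuous orthonormal basis $V(\theta)$ whose first column is odd in $\theta$ and whose other columns are constant. The first column is $\theta$ or $\phi$, normalized and padded with zeros.

**Lemma 3.** *Let $\bar\pi:X\to\mathbb R^{n\times k}$ be continuous and even. Suppose that for each $\theta$ some matrix $\beta$ satisfies $\|\bar\pi(\theta)\beta-N(\theta)\|<\gamma$. Then $k\ge r+s$.*

*Proof.* The matrix $V^\top\bar\pi\beta V$ is at distance less than $\gamma$ from $V^\top NV\succeq\gamma I$, so it is invertible. Hence the $r$ rows of $V(\theta)^\top\bar\pi(\theta)$ are linearly independent vectors of $\mathbb R^k$. The first row is odd and the others are even.

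Over $X/\pm=\mathbb{RP}^s$, these rows span a subbundle of the trivial bundle $\mathbb R^k$. It is isomorphic to the tautological line bundle plus $r-1$ trivial lines. Its total Stiefel–Whitney class is therefore $1+a$ in $H^*(\mathbb{RP}^s;\mathbb Z_2)=\mathbb Z_2[a]/(a^{s+1})$.

By the Whitney product formula, its orthogonal complement has total class $1+a+\dots+a^s$. The complement has rank $k-r$, and classes in degrees above the rank vanish [22, §4]. So $k-r\ge s$. ∎

We next extract a continuous map from an arbitrary algorithm. The *view* of a worker initially consists of its input, meaning its data and seed. In each round it gains the identities and previous views of the workers it hears. Outputs are functions of final views.

**Walls.** Divide the workers into $g$ groups of size at most $h$. A *wall system* $W$ is a finite symmetric subset of $(-1,1)\setminus\{0\}$. Each pair $\pm a\in W$ is owned by one group, and every group owns at least one pair.

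A group's walls cut $[-1,1]$ into intervals, with each wall assigned to the interval farther from $0$. The group's *cell* at $\theta$ is the product of the intervals containing the coordinates of $\theta$. Let $Z_i(W)$ be the set of $\theta\in X$ with some coordinate equal to a wall of $i$'s group. One coordinate of $\theta$ is $\pm1$, so $\theta$ lies in at most $sh$ of these sets.

**Lemma 4.** *Let $D_1,\dots,D_w\subseteq X$ be closed and symmetric under $\theta\mapsto-\theta$. Let $W_0$ be a wall system each of whose closed cells meets at most $t_0$ of them, where $t_0+sh\le t$. Suppose the input of worker $i$ depends on $\theta$, takes finitely many values, and is locally constant outside $D_i\cup Z_i(W_0)$.*

*Then there are $R$-round schedules, even in $\theta$, and continuous even weights $\alpha_i(\theta)\ge0$ summing to one, such that $\sum_i\alpha_i(\theta)f_i(\theta)$ is continuous whenever each $f_i$ is a vector-valued function of worker $i$'s final view.*

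*Proof.* Form $W_\tau$ from $W_{\tau-1}$ as follows. In each gap that the old walls leave in $(0,1)$, insert one new wall for every group. Then reflect about $0$. For any group, the closure of a new interval contains at most one old wall. It contains none if the interval contains $\pm1$.

In round $\tau$, consider the closed $W_\tau$-cell of $i$'s group at $\theta$. Worker $i$ hears itself and every other worker $j$, except when

- $j$'s group owns a wall of $W_{\tau-1}$ in one of the cell's $s+1$ closed intervals, or
- $D_j$ meets the closed cell.

The first rule excludes at most $s$ groups, because one interval contains $\pm1$. The second excludes at most $t_0$ workers, because the cell lies inside a $W_0$-cell. So the schedule is legal, and by symmetry it is even.

We claim that after round $\tau$, the view of $i$ is locally constant outside $D_i\cup Z_i(W_\tau)$. At such a point $\theta$, the cell of $i$ is locally constant, and hence so is the set it hears. Every worker $j$ that it hears, including itself, has $\theta\notin D_j\cup Z_j(W_{\tau-1})$. By induction their previous views are locally constant, which proves the claim.

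The sets $E_i=D_i\cup Z_i(W_R)$ are closed, symmetric and nonempty. Each point lies in at most $t<w$ of them. Take $\alpha_i(\theta)$ proportional to $\mathrm{dist}(\theta,E_i)$. Each $f_i$ is bounded, and is locally constant wherever $\alpha_i>0$. Hence $\alpha_if_i$ is continuous. ∎

**The data.** Let $\ell=\lceil2(s+1)\gamma/\sigma\rceil$. Place the positive walls of $W_0$ at the multiples of $1/(g\ell)$ in $(0,1)$, and assign them to the groups cyclically. Represent each interval by $\pm1$ if it contains that point, and otherwise by its midpoint.

Let $\theta^{(i)}\in X$ be the representative of $i$'s cell at $\theta$, so that $\|\theta^{(i)}-\theta\|_\infty\le1/\ell$. Define
$$Y_{ij}(\theta)=N(\theta^{(i)}). \tag{5}$$
These data are even in $\theta$, and block row $i$ is locally constant outside $Z_i(W_0)$. By (4), $\|Y_{ij}(\theta)-N(\theta)\|\le\sigma$, so they are admissible.

**Conclusion.** Suppose $sh\le t$. Apply Lemma 4 to the data (5), with all $D_i$ empty. Suppose a deterministic algorithm has $\mathrm{err}<\gamma-\sigma$ in all the resulting executions. Then $\|\pi_i(\theta)\beta_1(\theta)-N(\theta)\|<\gamma$ for all $i$ and $\theta$.

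The map $\bar\pi=\sum_i\alpha_i\pi_i$ is continuous and even, and by convexity it satisfies the same inequality. Lemma 3 gives $k\ge r+s$. Taking $s=t$, $h=1$ and $g=w$ proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

**Lower bound.** Use Appendix B with $s=k-r+1$, $h=\lfloor t/s\rfloor$ and $g=\lceil w/h\rceil$. Then $g+1\le 2sw/t+2\le3sw/t$.

The walls of $W_R$ leave $g\ell(g+1)^R$ gaps in $(0,1)$. The data and schedule at $\theta$ are determined by the positions of its coordinates relative to these walls, and one coordinate is $\pm1$. So the number of distinct pairs of data and schedule is at most
$$2(s+1)\big(2g\ell(g+1)^R\big)^s. \tag{6}$$
For each value of the seed, the algorithm is deterministic. Since $k<r+s$, it has error at least $\gamma-\sigma\ge\gamma/2$ on one of these pairs. Some fixed pair therefore fails with probability at least the reciprocal of (6). As $\ell=O(1/\sigma)$, the lower bound follows.

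**Upper bound.** Let $\Omega$ be shared and uniform on the Frobenius unit ball of $\mathbb R^{m\times k}$. The workers average the projections $b_i^\top b_i$ for $R$ rounds, as in Lemma 1. Let $P_i$ project onto the top $r$ eigenvectors of worker $i$'s result.

All the averaged matrices are within $2\delta$ of $P^*=b^{*\top}b^*$. Lemma 1 and the Davis–Kahan theorem give
$$\|P_i-P^*\|=O(\delta),\qquad \|P_i-P_j\|=O(\delta\zeta^R).$$

Let $F_i$ be the partial isometry in the polar decomposition of $\Omega^\top P_i$. Almost surely it has rank $r$, and then $F_i^\top F_i=P_i$. Worker $i$ outputs $\hat\pi_ib_iF_i^\top$ and $F_ib_i^\top\hat\beta_i$. By (2),
$$\mathrm{err}\le\sigma+O\big(\delta+\max_i\|F_i-F_1\|\big). \tag{7}$$

For matrices $K,K'$ of equal rank $r$, the polar partial isometries differ in Frobenius norm by at most
$$2\|K-K'\|_F/\big(\mathsf s_r(K)+\mathsf s_r(K')\big), \tag{8}$$
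where $\mathsf s_r$ is the $r$-th singular value [20]. So, for small $\sigma$, failure requires $\mathsf s_r(P_1\Omega)\le x$ for some $x=O(\sigma\zeta^R)$.

The projection $P_1$ does not depend on $\Omega$. In an orthonormal basis of its range, $P_1\Omega$ is an $r\times k$ matrix with a fixed bounded density and bounded support. If $\mathsf s_r\le x$, some row is within $\sqrt r\,x$ of the span of the other $r-1$ rows. That span has codimension at least $s$, so this event has probability $O(x^s)$.

Outside this event, a sufficiently fine rounding of $\Omega$ changes (7) arbitrarily little. Hence a finite seed suffices. ∎

## Appendix D: Proofs of Theorems 4 and 5

Let $\mu$ be the product law of the seeds. For a set $\mathcal S$ of seed vectors and $T\subseteq[w]$, let $d_T(\omega,\mathcal S)$ be the least number of coordinates outside $T$ in which $\omega$ differs from a member of $\mathcal S$.

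**Lemma 5.** *Let $\mathcal S_1,\dots,\mathcal S_K$ each have measure at least $\varepsilon$. There are $\omega^a\in\mathcal S_a$ such that any $s+1$ of them agree outside a set of at most $\sqrt{8w(s+1)\ln(2K/\varepsilon)}$ coordinates.*

*Proof.* Draw $\omega\sim\mu$, and put each index in $T$ independently with probability $p<1$. Set $L=1/(1-p)$. We first show, by induction on the number of coordinates, that
$$\mathbb E\,L^{d_T(\omega,\mathcal S)}\le1/\mu(\mathcal S). \tag{9}$$
With no coordinates this is trivial.

Let $m(x)$ be the measure of the slice of $\mathcal S$ whose last coordinate is $x$. Put $m^*=\max_xm(x)$ and $z=m(x)/m^*$. Condition on the last coordinate of $\omega$ being $x$, and on whether the last index lies in $T$.

If it lies in $T$, we may use the largest slice at no cost, so the conditional expectation is at most $1/m^*$. Otherwise we may stay in the slice of $x$, or move to the largest slice at cost one. The conditional expectation is then at most $\min(1/z,L)/m^*$.

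For $z\in[0,1]$ we have $\min(1/z,L)\le1+L(1-z)$. Averaging gives
$$\mathbb E\,L^{d_T}\le\frac{2-\mathbb Ez}{m^*}\le\frac1{m^*\,\mathbb Ez}=\frac1{\mu(\mathcal S)},$$
which proves (9).

By Markov's inequality and a union bound, some pair $(\omega,T)$ has $|T|\le2pw$ and $d_T(\omega,\mathcal S_a)\le\ln(2K/\varepsilon)/p$ for all $a$. Let $\omega^a$ attain this distance. Any $s+1$ of these vectors agree outside at most $2pw+(s+1)\ln(2K/\varepsilon)/p$ coordinates. Take $p=\sqrt{(s+1)\ln(2K/\varepsilon)/(2w)}$. If this value is at least one, the lemma is trivial. ∎

**Patching good seeds.** Let $x(\theta)=(x_1(\theta),\dots,x_w(\theta))$ take at most $K$ values on $X_s$. Suppose each point has a neighborhood on which at most $s$ coordinates of $x$ vary. Suppose also that each value $x$ has a set $\mathcal S_x$ of measure at least $\varepsilon$. Choose $\omega^x\in\mathcal S_x$ by Lemma 5, using equal vectors for equal sets.

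Take a centrally symmetric triangulation of $X_s$, fine enough that at most $s$ coordinates of $x$ vary on each simplex. Let $v(\theta)$ be the vertex with the largest barycentric coordinate at $\theta$. Break ties by a fixed ordering of antipodal pairs, so that $v$ is odd. Near any point, $v$ takes values only among the at most $s+1$ vertices of the smallest simplex containing that point.

Let $D_i$ be the set where the pair $(x_i,\omega_i^{x})$, evaluated at $x=x(v(\theta))$, is not locally constant. These sets are closed, and each point lies in at most
$$t_0=s+\sqrt{8w(s+1)\ln(2K/\varepsilon)}$$
of them. By the Lebesgue number lemma, each closed cell of a sufficiently fine wall system also meets at most $t_0$ of them.

In both applications below, the $D_i$ are symmetric and worker $i$'s input is a function of this pair. Lemma 4 then applies with $h=1$, provided $t\ge t_0+s$.

**Proof of Theorem 4(a).** Let $x_i(\theta)$ be block row $i$ of the data (5), with $h=1$ and $g=w$. By (6) with $R=0$, we have $\ln K=O(s\ln(w\gamma/\sigma))$. So the hypothesis gives $t\ge t_0+s$.

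Let $\mathcal S_x$ be the set of seeds for which the error on data $x$ is below $\gamma-\sigma$ under every schedule. If the claim fails, every $\mathcal S_x$ has measure at least $\varepsilon$.

At $\theta$, run the algorithm with data $x=x(v(\theta))$, seeds $\omega^x$, and the schedule of Lemma 4. Inputs and schedules are even, so $\bar\pi=\sum_i\alpha_i\pi_i$ is continuous and even. Moreover,
$$\|\bar\pi(\theta)\beta_1(\theta)-N(v(\theta))\|\le\gamma-\eta$$
for some $\eta>0$. There are only finitely many datasets, seeds and schedules, so $\eta$ can be chosen independently of the triangulation. Take the triangulation fine enough that $\|N(v(\theta))-N(\theta)\|<\eta$. Lemma 3 gives $k\ge r+s$, a contradiction. ∎

**Proof of Theorem 4(b).** Fix $Y$ with $\nu(Y)>0$. Let $\mathcal S$ be the set of seeds with error below $\nu(Y)$ under every schedule, and suppose $\mu(\mathcal S)\ge\varepsilon$. Sign symmetry gives $\mathcal S=-\mathcal S$.

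Take $s=k$, and choose $c_1,\dots,c_w\in\mathbb R^{s+1}$ with any $s+1$ of them linearly independent. Put $x_i(\theta)=\mathrm{sign}\langle c_i,\theta\rangle$, resolving zeros by the sign of the first nonzero coordinate of $\theta$. Then $x$ is odd, and at most $s$ of its coordinates vary near any point. Its values are sign patterns of regions of the hyperplane arrangement, so $K\le2w^s$. The hypothesis again gives $t\ge t_0+s$.

Let $\mathcal S_x=\{\omega:x\omega\in\mathcal S\}$, where signs act coordinatewise. These sets have measure at least $\varepsilon$, and $\mathcal S_{-x}=\mathcal S_x$. At $\theta$, use the seeds $x\omega^x$ with $x=x(v(\theta))$, and the schedule of Lemma 4. The seeds are odd and the schedule is even, so the outputs are odd.

Let $j$ and the unit vector $y$ attain $\nu(Y)$, and put $u_i=Y_{ij}y/\|Y_{ij}y\|_2$. All the seeds used lie in $\mathcal S$, so $u_i^\top\pi_i(\theta)\beta_j(\theta)y>0$ for all $i$ and $\theta$. Hence
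$$\theta\mapsto\sum_i\alpha_i(\theta)\,u_i^\top\pi_i(\theta)$$
is a continuous odd map from a $k$-sphere to $\mathbb R^k$ with no zero. This contradicts the Borsuk–Ulam theorem. ∎

**Proof of Theorem 5.** If $t>w/100$, a large $C_0$ gives $k\ge r+t$, and Theorem 1 applies. So assume $t\le w/100$.

Worker $i$ draws a standard Gaussian $\Gamma_i\in\mathbb R^{r\times k}$. The workers average the matrices $b_i^\top\Gamma_i$ along with $b_i^\top b_i$. Each then outputs as in Appendix C, using its own average $\Omega_i$ in place of $\Omega$.

For $T\subseteq[w]$, put $S_T=\sum_{i\in T}b_i^\top\Gamma_i$, and write $S=S_{[w]}$. The columns of $S_T$ are independent Gaussians whose covariance has norm at most $|T|$ and trace $r|T|$. The columns of $b^*S$ have covariance at least $w(1-\delta)^2I$. Gordon's bounds and Gaussian concentration [10] give
$$\|S_T\|\le\sqrt{|T|}\,(\sqrt k+\sqrt r+a),\qquad \mathsf s_r(P^*S)\ge(1-\delta)\sqrt w\,(\sqrt k-\sqrt r-a),$$
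each with probability at least $1-\exp(-a^2/2)$.

Take a union bound over the at most $w^t$ sets of size $t$. For large $C_0$ and small $\delta$, with probability at least $1-\varepsilon/2$,
$$\|S\|\le2\sqrt{wk},\qquad \mathsf s_r(P^*S)\ge\tfrac34\sqrt{wk},\qquad \max_{|T|=t}\|S_T\|\le\tfrac14\sqrt{wk}.$$
This event does not depend on the schedule.

From the first round on, $(w-t)\Omega_i$ is a convex combination of the matrices $S-S_T$ with $|T|=t$. Since $\|P_i-P^*\|=O(\delta)$, for small $\delta$ we obtain
$$\mathsf s_r\big((w-t)P_i\Omega_i\big)\ge\tfrac14\sqrt{wk}.$$
By Lemma 1, the matrices $(w-t)P_i\Omega_i$ differ from one another by $O(\zeta^{R-1}\sqrt{wk})$. Now (8) and (7) give the stated error under every schedule.

Finally, truncating the Gaussians at a sufficiently high level costs at most $\varepsilon/2$ in probability. Sufficiently fine rounding then preserves the estimates up to constants, so finite seeds suffice. ∎
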